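\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{The Minimum Age of Coded Status Updates in an Energy Harvesting Erasure Channel at Low Recharge Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study status updates of $k$ symbols sent over an erasure channel by a transmitter with an infinite battery and Bernoulli energy arrivals of rate $p$. The updates are independent and uniform, and must be decoded without error. The alphabet size $q$ and the erasure probability $\delta\in(0,1)$ are fixed, and $p\to0$. Schemes that need $k$ received symbols per update have an average age of information (AoI) of at least about $k/(2p(1-\delta))$. We show that this can exceed the optimum by an unbounded factor. If $k\log q/\log(1/p)$ tends to a non-integer $\kappa$, the minimum AoI over all causal codes and energy policies with feedback is asymptotic to $\lceil\kappa\rceil/(2p(1-\delta))$. One acknowledgment per update achieves this staircase. With feedback in every slot and $\kappa>1/2$, we also find the order of the second term, except at one point on each step after the first, where its sign changes. Where it is positive, we identify its constant, explicitly on the first two steps and variationally on the others. It is attained by letting the sampling time carry part of the sample. Without feedback, we find the first term for $\kappa<1$ and for $\kappa\to\infty$.
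\end{abstract}

\section{Introduction}
We study the system of Baknina and Ulukus \cite{BU}, in which an energy harvesting transmitter reports measurements of $k$ symbols over an erasure channel. Each transmitted symbol costs one unit of energy. The problem is to choose a channel code and an energy policy that minimize the age of information (AoI) \cite{KYG}. Reference \cite{BU} compares four such choices and finds that they differ most at low recharge rates. We minimize over all choices as the recharge rate $p$ tends to zero.

Coded updates without energy constraints are studied in \cite{parag,YNSZ,FYrateless,NTN}. We use the source model and the zero-error formulation of \cite{NTN}. For energy harvesting transmitters whose updates fit in one transmission, optimal policies under erasures are found in \cite{FY} for an infinite battery and in \cite{AYUP} for a unit battery. For longer updates, \cite{BU} analyzes maximum distance separable (MDS) and rateless codes under the best-effort and save-and-transmit policies of \cite{OU}. The recent work \cite{BanU} allows a unit-battery transmitter to discard unfinished updates, and gives a policy within a factor $3/2$ of the best rateless policy. In \cite{BU,BanU}, every update needs $k$ received symbols. With erasure probability $\delta$, this forces an AoI of at least about $k/(2p(1-\delta))$.

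Our starting point is the saving phase of \cite{BU}. When $p$ is small, nearly all slots are silent, and the position of a symbol can carry about $\log(1/p)$ bits. This is classical for photon channels, where pulse-position modulation is combined with an erasure code \cite{pierce,mceliece}. Timing is also used in \cite{AV} for queues, in \cite{TOYU} for energy harvesting capacity, and in \cite{KTCF} for event-triggered control. Closest to our setting, \cite{BOYUY} sends an independent message in the timing of status updates. Here the timing carries the update itself, and it competes with the need for prompt and regular deliveries.

Let $K$ be the number of possible updates and $\kappa=\log K/\log(1/p)$. We assume an infinite battery, independent uniform updates and zero-error decoding. Suppose that $\kappa$ has a limit in $(m-1,m)$ for an integer $m$. Theorem~\ref{thm1} shows that the minimum AoI with feedback is asymptotic to $m/(2p(1-\delta))$. The converse covers nonlinear codes, coding across updates, preemption and data-dependent sampling.

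Theorem~\ref{thm2} gives the next term when there is feedback in every slot and the limit of $\kappa$ exceeds $1/2$. Pulse-position coding adds a delay of order $K^{1/m}$, and this is not optimal. It is better to wait for a sample that can be described quickly, which lowers the cost to order $(K^2p)^{1/(2m-1)}$. We determine the constant of this term; for $m=2$ it involves a zero of the derivative of the Airy function. For $m\ge2$, rare deliveries with only $m-1$ symbols give a gain of order $1/(Kp^m)$. The cost and the gain exchange dominance at $\kappa=m-1+2/(2m+1)$.

We do not determine the constant of this gain, the shape of the transitions at integer $\kappa$, or the optimum without feedback for finite $\kappa\ge1$.

\section{System Model}
In slot $t=1,2,\ldots$, a unit of energy arrives with probability $p$, and may be used at once or stored in an infinite battery. The transmitter observes an update $U_t$ of $k$ symbols from an alphabet of size $q\ge2$. We take $U_t$ uniform on $\{1,\ldots,K\}$, where $K=q^k$. The channel input is $X_t\in\{0,1,\ldots,q\}$. Input $0$ is silence and is free. Any other input is a \emph{pulse} and costs one unit. The output is $Y_t=X_tZ_t$, where $Z_t$ is Bernoulli with mean $s=1-\delta\in(0,1)$. Thus the receiver cannot tell an erasure from silence or from an energy outage. All arrivals, updates and channel states are independent.

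The terminals share a random seed. A policy chooses $X_t$ from the seed, private randomness, the updates and arrivals up to slot $t$, and the feedback. We write $\F_t$ for the history of the whole system through slot $t$. Let $u(t)$ be the largest $g\le t$ such that the seed and $Y_1,\ldots,Y_t$ determine $U_g$, with $u(t)=0$ if there is none. The instantaneous and average AoI are
\begin{align}
\Delta(t)=t-u(t),\qquad \Delta=\E\Big[\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\Delta(t)\Big].
\end{align}
For real $t$ we put $u(t)=u(\lfloor t\rfloor)$. Replacing the sum by an integral changes $\Delta$ by at most one.

Let $\Delta^*$ be the infimum of $\Delta$ when the transmitter sees all past outputs. Let $\Delta^*_{\rm ack}$ be the infimum when it gets one acknowledgment per delivered update, and $\Delta^*_{\rm none}$ the infimum without feedback. The last two are the settings of the rateless and MDS schemes in \cite{BU}. Clearly $\Delta^*\le\Delta^*_{\rm ack}\le\Delta^*_{\rm none}$. Throughout, $q$ and $\delta$ are fixed, $p\to0$, and $k$ may depend on $p$.

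Our lower bounds use three facts. First, the number $P$ of pulses received in $n$ slots has $\E P\le spn$. Second, $u(t)$ changes only when a pulse is received, because output $0$ is possible under every input. Third, by Fatou's lemma, $\Delta\ge\limsup_n\frac1n\sum_{t\le n}\E\min(\Delta(t),W)$ for every finite $W$.

Our policies run in cycles and treat an outage as an erasure, so outages never cause decoding errors. Each attempted pulse is still received with conditional probability at least $sp$, and hence the cycles of all our policies end almost surely. The following lemma is a form of the argument in \cite{OU}.

\begin{lemma}\label{renewal}
Suppose that, with unlimited energy, such a policy has i.i.d.\ cycles. Let a cycle have length $\ell$, use $\nu$ pulses, and end with AoI at most $\tau$. If $\E\ell^2<\infty$, $\E\tau<\infty$ and $\E\nu<p\,\E\ell$, then with harvested energy
\begin{align}
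\Delta\le\frac{\E\ell}{2}+\E\tau+\frac{\operatorname{var}(\ell)}{2\E\ell}.\label{ren}
\end{align}
\end{lemma}
\begin{IEEEproof}
With unlimited energy, cycle $i$ contributes at most $\ell_i\tau_{i-1}+\ell_i^2/2$ to the total AoI, and (\ref{ren}) follows from the strong law. The energy demand of this process is independent of the arrivals and has rate below $p$. So there is a $t_0$ such that, with positive probability, cumulative arrivals cover cumulative demand at all times after $t_0$. If the first $t_0$ slots all bring energy, they cover it at earlier times too. Hence, from the start of any cycle, the probability of no further outage is bounded away from zero. By L\'evy's zero-one law there are finitely many outages, and they do not affect the time average.
\end{IEEEproof}

\section{AoI Under Pulse-Position Coding}
\begin{theorem}\label{thm1}
Fix an integer $m\ge1$ and let $p\to0$.
\begin{enumerate}
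\item[(a)] If $Kp^m\to0$, then $\Delta^*_{\rm ack}\le(1+o(1))\,m/(2sp)$.
\item[(b)] If $m=1$ or $Kp^{m-1}\to\infty$, then $\Delta^*\ge(1-o(1))\,m/(2sp)$.
\item[(c)] If $\kappa\to\infty$, then $\Delta^*$, $\Delta^*_{\rm ack}$ and $\Delta^*_{\rm none}$ are all $(1+o(1))\,\kappa/(2sp)$.
\item[(d)] If $Kp\to0$, then $\Delta^*_{\rm none}=(1+o(1))(1+\delta)/(2sp)$.
\end{enumerate}
\end{theorem}

In particular, every fixed $k$ gives the same leading term as the single-transmission updates of \cite{FY}, both with and without feedback.

\subsection{Save-and-Transmit Policies}
Let $F$ be the smallest power of two that is at least $\max(K^{1/m},p^{-1/2})$. View an update as a vector in $\mathbb F_F^m$. In each cycle, the transmitter saves for a fixed number of slots, takes a sample, and sends one pulse in each following frame of $F$ slots. The position of the pulse in its frame is a uniformly random linear combination of the $m$ coordinates, with coefficients taken from the seed. The receiver acknowledges when its equations have rank $m$.

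The number $\nu$ of frames is a sum of independent geometric variables with parameters $s(1-F^{-i})$, $i=1,\ldots,m$. Thus $\E\nu=(m+O(1/F))/s$ and $\operatorname{var}(\nu)=O(m)$, uniformly in $m$. When $Fp\to0$, we can choose the saving time so that $\E\nu/p<\E\ell\le\E\nu/p+1$. Lemma~\ref{renewal} with $\tau=F\nu$ gives
\begin{align}
\Delta\le\frac{m}{2sp}\big(1+O(1/F)+O(Fp)\big).
\end{align}
This proves (a).

Without feedback, the transmitter takes a sample every $\lfloor n_0/p\rfloor+1$ slots and sends $n_0$ frames for it. Each sample is decoded with probability at least $\pi=\Pp[\nu\le n_0]$. Taking the intervals between full-rank receptions as cycles, we get
\begin{align}
\Delta\le\Big(\frac{n_0}{p}+1\Big)\Big(\frac1\pi-\frac12\Big)+n_0F.
\end{align}
The choice $m=n_0=1$ gives the upper bound in (d). For (c), fix $\eta>0$ and take $m=\lceil(1+\eta)\kappa\rceil$ and $n_0=\lceil(1+\eta)m/s\rceil$. Then $Fp\to0$, and $\pi\to1$ by Chebyshev's inequality. Letting $\eta\to0$ gives the upper bound.

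\subsection{Lower Bounds}
Fix integers $m$ and $W$. Call slot $t$ \emph{cheap} if $u(t)\ge1$, $\Delta(t)<W$, and fewer than $m$ pulses are received in $[u(t),t]$. Let $B_W=\sum_{j=1}^{m-1}\binom Wjq^j$, which is zero for $m=1$.

\begin{lemma}\label{cheap}
Under any policy, the expected number of cheap slots in $[1,n]$ is at most $n(1+spW)B_W/K$.
\end{lemma}
\begin{IEEEproof}
Fix $t$ and let $a_0=\max(t-W,0)$. If $t$ is cheap, let $a$ be the last slot in $(a_0,u(t))$ with a received pulse, or $a=a_0$ if there is none. Then $(a,t]$ contains between $1$ and $m-1$ received pulses, and $u(t)>a$.

For fixed $a$, condition on $\F_a$. There are at most $B_W$ such output patterns on $(a,t]$. Each specifies a time stamp $g>a$ and a value of $U_g$, and can occur only if that value is right. Since $U_g$ is independent of $\F_a$, each has probability at most $1/K$. Now sum over $a=a_0$ and over the slots $a\in(a_0,t)$ with $Y_a\ne0$, and then over $t$. The expected number of summands is at most $n+W\E P$.
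\end{IEEEproof}

Mark slot $0$ and every $m$th received pulse. If $\Delta(t)<W$ and $t$ is not cheap, then $[u(t),t]$ contains a mark. So $\Delta(t)$ is at least the time since the last mark. The sum of $(W-\Delta(t))^+$ over slots that are not cheap is therefore at most $(P/m+1)W(W+1)/2$. By Lemma~\ref{cheap},
\begin{align}
\Delta^*\ge W-\frac{spW(W+1)}{2m}-\frac{W(1+spW)B_W}{K}.\label{lb1}
\end{align}
Take $W=\lceil m/(sp)\rceil$. The first two terms add up to at least $m/(2sp)-2$. Also $1+spW\le m+2$ and $B_W\le(4eq/(sp))^{m-1}$. This proves (b). The choice $m=\lfloor(1-\eta)\kappa\rfloor$ makes $(m+2)B_W/K\to0$ when $\kappa\to\infty$, and completes (c).

The lower bound in (d) is the slotted version of a bound in \cite{FY}; we include a proof. Without feedback, the transmission times are independent of the erasures. Condition on these times. They cut $[0,n]$ into gaps, whose expected number is at most $pn+1$. Extend the sequence at both ends by gaps of length zero, separated by fictitious transmissions with independent erasures. The unerased transmissions group the gaps into runs.

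For a run of $r$ gaps and total length $x$, put $c=\min(r,R)/p$, where $R$ is fixed. The integral of $\min(\Delta(t),R/p)$ over the run is at least $cx-c^2/2$. Let $\mu_R$ be the mean of $\min(r,R)$ for the run containing a given gap. Then $\mu_R\to1+2\delta/s=(1+\delta)/s$ as $R\to\infty$. Over the runs that contain an original gap, $\E\sum cx=\mu_Rn/p$ and $\E\sum c^2\le(\mu_R(pn+1)+2R^2)/p^2$. Hence $\Delta^*_{\rm none}\ge\mu_R/(2p)-1$ for every $R$. This completes the proof of Theorem~\ref{thm1}.

\section{AoI Under Timed Sampling}
We now assume feedback in every slot and fix $m$. The second term of the AoI involves two constants. One measures how fast a message can be sent with a given number of pulses. The other is the value of a stopping problem.

An $(N,j)$ \emph{pulse code} is a feedback strategy, possibly with private randomness, for sending one of $N$ equally likely messages. It stops in the slot $\tau$ of the $j$th received pulse, when the output must determine the message. We require $\E\tau^2<\infty$. For $j=0$ we have $N=1$ and $\tau=0$. Define $\Gamma_0=\psi_1=1$ and
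\begin{align}
\Gamma_j=\sup_{(N,j)\text{ codes}}\frac{N}{(\E\tau)^j},\qquad \psi_m=\frac{(m-1)^{m-1}}{m^m}\,\Gamma_{m-1},
\end{align}
where the supremum is also over $N$. Maximizing $x^{m-1}(y-x)$ shows that every $(N,m-1)$ code satisfies
\begin{align}
N(y-\E\tau)\le\psi_my^m,\qquad y\ge0.\label{leg}
\end{align}

The \emph{repetition code} with frames of $r$ slots sends $j$ digits, each a pair of a position and a symbol, and repeats each digit until it is received. It has $N=(qr)^j$, $\E\tau\le jr/s$ and $\E\tau^2=O(r^2)$. Conversely, in any code at least half of the messages have an output pattern that ends by time $2\E\tau$. Hence $(qs/j)^j\le\Gamma_j\le2(2q)^j$.

For $j=1$, each pair of a slot and a symbol belongs to at most one message. A message does best by trying its slots in order, and then the $i$th try ends the code with probability $s\delta^{i-1}$. Assigning the largest weights to the earliest pairs gives $\E\tau\ge N(1/s-1/2)/q$. The repetition code attains this as $r\to\infty$. Thus
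\begin{align}
\Gamma_1=\frac{2qs}{1+\delta},\qquad \psi_2=\frac{qs}{2(1+\delta)}.
\end{align}
We have no closed form for $\Gamma_j$ when $j\ge2$.

Next, for $v>0$, consider
\begin{align}
V'(z)=\big((V(z)-z^2)^+\big)^m,\qquad V(z)=v\ \text{ for } z\le-\sqrt v.\label{ode}
\end{align}
Equations of this type describe optimal stopping with Poisson offers \cite{elfving}. The solution increases with $v$. Let $\beta_m$ be the supremum of the $v$ for which it is bounded. Write $\phi(z)=V(z)-z^2$, which is positive on $(-\sqrt v,0]$. If $\phi$ reaches zero at some $z>0$, then $V$ is constant from there on. Otherwise $V$ is unbounded.

We have $0<\beta_m\le2$. Indeed, while $V\le2v$ its total increase is at most $2\sqrt{2v}(2v)^m$, which is less than $v$ for small $v$. For $v\ge2$, the equation $\phi'=\phi^m-2z$ preserves $\phi\ge2z+2$ on $z\ge0$.

For $m=1$, $\phi(z)=2z+2+c_0e^z$ while it is positive, and $c_0<0$ exactly when $v<1$. For $m=2$, $\phi=-\chi'/\chi$, where $\chi''=2z\chi$ and $\chi'(-\sqrt v)=0$. The solution $\chi$ stays positive and decreasing only if it is a multiple of the Airy function $\mathrm{Ai}(2^{1/3}z)$. This happens exactly when $-2^{1/3}\sqrt v$ is the largest zero $a_1'=-1.01879\ldots$ of $\mathrm{Ai}'$. For this $v$, the function $V$ is finite everywhere and unbounded. For smaller $v$ it cannot blow up, so $\phi$ reaches zero. Therefore
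\begin{align}
\beta_1=1,\qquad \beta_2=2^{-2/3}(a_1')^2=0.6538\ldots
\end{align}

\begin{theorem}\label{thm2}
Fix $m\ge1$. Let $p\to0$ with $Kp^m\to0$, $Kp^{m-1}\to\infty$ and $K^2p\to\infty$, and put
\begin{align}
w=\left(\frac{K^2p}{2msq^2\psi_m^2}\right)^{1/(2m-1)}.
\end{align}
Then
\begin{align}
(\beta_m-o(1))w-\frac{C}{Kp^m}\ \le\ \Delta^*-\frac{m}{2sp}\ \le\ (\beta_m+o(1))w-\frac{c}{Kp^m}.\label{main}
\end{align}
Here $c=C=0$ for $m=1$. For $m\ge2$, $c$ and $C$ are positive constants that depend only on $m$, $q$ and $\delta$.
\end{theorem}

In the proof we write $\psi=\psi_m$ and
\begin{align}
T=\frac{m}{sp},\qquad D=\sqrt{2Tw},\qquad A=\frac{sq\psi}{K},\qquad\text{so that}\qquad ADw^{m-1}=1.\label{scales}
\end{align}
The assumptions give $w\to\infty$, $w=o(D)$ and $D=o(T)$. A cycle will last about $T$ slots, its length will fluctuate on the scale $D$, and the delivery of an update will take about $w$ slots.

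\subsection{Save-and-Transmit Policy}
Fix $v>\beta_m$ and $\eta>0$. The solution of (\ref{ode}) tends to infinity, with $\phi>0$ to the right of $-\sqrt v$. Choose $z_1>0$ with $V(z_1)$ large, and redefine $\phi(z)=1$ for $z\ge z_1$. Let $h(z)=m\phi(z)^{m-1}$ for $z>-\sqrt v$, and $h(z)=0$ otherwise. Let $\zeta$ be a random variable with hazard rate $h$ and survival function $S$. On $(-\sqrt v,z_1)$, (\ref{ode}) gives
\begin{align}
(SV)'=-hS\Big(z^2+\frac{m-1}{m}\phi\Big).
\end{align}
Integrate this, and use $S(z_1)V(z_1)\le v$ and $z_1^2\le V(z_1)$. When $V(z_1)$ is large enough, we obtain
\begin{align}
\E\Big[\zeta^2+\frac{m-1}{m}\phi(\zeta)\Big]\le v+S(z_1)(2z_1+3)\le(1+\eta)v.\label{cost}
\end{align}

Number the slots of a cycle from its start, and let $T_0$ be an integer chosen below. We assign an $(N_i,m-1)$ pulse code to slot $T_0+i$, for each $i>-\sqrt vD$. The transmitter saves until these slots begin. In slot $T_0+i$, it checks whether the current update is at most $qN_i$. If so, it writes the update as a pair of a symbol and a message in $\{1,\ldots,N_i\}$, and sends the symbol. If this pulse is erased, it discards the update and moves to the next slot. If the pulse is received, it sends the message with the assigned code, and the cycle ends. The first received pulse tells the receiver both the time stamp and the code.

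For $m=1$, take $N_i=1$. For $j=m-1\ge1$, fix an $(N_\circ,j)$ code of duration $\tau_\circ$ with $\E\tau_\circ\le(1+\eta)(N_\circ/\Gamma_j)^{1/j}$. Replace each of its slots by $r$ slots, and let the position within them carry one extra digit for each received pulse. This gives an $(N_\circ r^j,j)$ code of duration at most $r\tau_\circ$. For slot $T_0+i$, use $r=\lceil w(\psi h(i/D)/N_\circ)^{1/j}\rceil$. By (\ref{scales}), in both cases the hazard of the first reception in this slot and the duration $\tau_i$ of its code satisfy
\begin{align}
\frac{sqN_i}{K}=\frac{h(i/D)+o(1)}{D},\qquad \E\tau_i\le(1+\eta)\frac{m-1}{m}\phi(i/D)\,w+O(1),\qquad \E\tau_i^2=O(w^2),
\end{align}
uniformly in $i$. Hence the index of the first reception, divided by $D$, converges in distribution to $\zeta$ and has a uniformly exponential tail. Since $D^2=2Tw$ and $w=o(D)$, (\ref{cost}) gives
\begin{align}
\E\tau+\frac{\E(\ell-T_0)^2}{2T}\le\big((1+\eta)^2v+o(1)\big)w.\label{ach}
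\end{align}
A cycle uses $m/s$ pulses on average. Choose $T_0$ so that $T<\E\ell\le T+1$. Lemma~\ref{renewal}, with $\eta\to0$ and $v\downarrow\beta_m$, gives the upper bound in (\ref{main}) without its last term.

For $m\ge2$ we add a shortcut. Fix a small $\alpha>0$. Apply the same rule also in the slots with $-2\alpha T\le i\le-\alpha T$, using the repetition code with $m-2$ digits and frames of $\lceil\alpha T\rceil$ slots. A cycle then ends after only $m-1$ received pulses with probability
\begin{align}
\theta=(1+o(1))\,s(q\alpha T)^{m-1}/K\to0.
\end{align}
By Wald's identity, a cycle now uses $(m-\theta)/s$ pulses on average. So we can take $\E\ell\le T(1-\theta/m)+1$, which saves $\theta T/(2m)$ in (\ref{ren}). The left side of (\ref{ach}) grows by at most $C_1\alpha\theta T$, where $C_1$ depends only on $m$ and $s$. For $\alpha<1/(4mC_1)$, the net gain is of order $\theta T$, that is, of order $1/(Kp^m)$. This proves the upper bound.

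\subsection{Lower Bound for One Burst}
An arbitrary policy may abandon an update after starting it. The next lemma shows that this gains little if abandoning is expensive.

\begin{lemma}\label{abort}
Let $1\le H_0<H$ be integers. Assign labels to some of the output patterns that consist of $m-1$ pulses in slots $1,\ldots,H$. For each label $\lambda$, take any feedback strategy. Let $\tau_\lambda$ be the slot of its $(m-1)$th received pulse if the resulting pattern has label $\lambda$, and $\infty$ otherwise. Then, for $0\le y\le H_0$,
\begin{align}
\sum_\lambda\big(y-\E\min(\tau_\lambda,H)\big)^+\le\psi y^m+\frac{mq^{m-1}H_0^m}{s\ln(H/H_0)}.
\end{align}
\end{lemma}
\begin{IEEEproof}
For $m=1$ there is at most one label and the claim is clear. Let $j=m-1\ge1$, and keep only the $N$ labels with a positive summand. Each has a pattern that ends before $y$, so $N\le(qH_0)^j$. Also $\sum_{r=H_0}^{H-1}\sum_\lambda\Pp[\tau_\lambda>r]\le NH_0$. Thus some $r\in[H_0,H)$ satisfies
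\begin{align}
r\sum_\lambda\Pp[\tau_\lambda>r]\le\frac{NH_0}{\ln(H/H_0)}.\label{pigeon}
\end{align}
We build a pulse code with these labels as messages. For message $\lambda$, run its strategy for $r$ slots. Suppress any pulse whose reception would leave no completion labeled $\lambda$ by slot $r$, and simulate its erasure privately. If the simulated pulse is not erased, remain silent until slot $r$. This preserves the behavior on $\{\tau_\lambda\le r\}$.

Otherwise, $i<j$ pulses have been received by slot $r$, and they are the initial part of a pattern labeled $\lambda$ that ends by slot $r$. At most $(qr)^{j-i}$ labels have this property. Identify $\lambda$ among them with the repetition code, in at most $jr/s$ further slots on average. The result is an $(N,j)$ code with
\begin{align}
N\E\tau\le\sum_\lambda\E\min(\tau_\lambda,H)+\frac{jr}{s}\sum_\lambda\Pp[\tau_\lambda>r].
\end{align}
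Now apply (\ref{leg}) and (\ref{pigeon}).
\end{IEEEproof}

We next show that a burst of $m$ pulses cannot be both punctual and fresh. Let $a$ be a stopping time, and let $t^*\ge a+T/2$ be $\F_a$-measurable. Let $f$ and $d$ be the slots of the first and $m$th pulses received after $a$. Define
\begin{align}
G=\frac{(f-t^*)^2}{2T}+d-\min(f,u(d)),\label{G}
\end{align}
with $G=\infty$ if $d=\infty$.

\begin{lemma}\label{stop}
For each $v\in(0,\beta_m)$ there is an $L$ such that, for all small $p$, $\E[\min(G,Lw)\mid\F_a]\ge vw$ for every policy and all such $a$ and $t^*$.
\end{lemma}
\begin{IEEEproof}
Condition on $\F_a$ throughout. Let $V$ solve (\ref{ode}) with initial value $v'\in(v,\beta_m)$, so that $V$ is bounded. Put
\begin{align}
V_t=wV\Big(\frac{t-t^*}{D}\Big),\qquad y_t=\Big(V_t-\frac{(t-t^*)^2}{2T}\Big)^+,\qquad H_0=\lceil w\sup V\rceil,\qquad H=\lfloor Lw/2\rfloor,
\end{align}
where $L>4\sup V$. The set $I=\{t:y_t>0\}$ has $O(D)$ slots, and for small $p$ they all lie after $a+H$. Let $\sigma=\min\{d-\min(f,u(d)),H\}$. Considering $f\in I$ and $f\notin I$ separately gives
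\begin{align}
\min(G,Lw)\ge V_f-\mathbf 1\{f\in I\}(y_f-\sigma).\label{s1}
\end{align}
The sequence $V_t$ is nondecreasing and $V_{a+1}=v'w$. By (\ref{ode}) and (\ref{scales}), $V_{t+1}-V_t=Ay_t^m+O(w/D^2)$ on $I$. Therefore
\begin{align}
\E V_f\ge v'w+\sum_{t\in I}\Pp[f>t]\,Ay_t^m-o(w).\label{s2}
\end{align}

Fix $t\in I$ and a symbol $b$. On $\{f=t,Y_t=b\}$, a pattern of $m-1$ further pulses in $(t,t+H]$ specifies the whole output up to $d$. It thus specifies $g=u(d)$ and a decoded value. If $t-H<g\le t$, label the pattern with this pair. Call a label \emph{true} if $U_g$ has the stated value. There are at most $(qH)^{m-1}$ labels, and $(qH)^{m-1}/K=O(1/D)$ by (\ref{scales}).

Let $\tilde\sigma=d-f$ if the received pattern has a true label, and $\tilde\sigma=H$ otherwise. For $f\in I$ we have $\sigma\ge\tilde\sigma$, unless $u(d)>f$ and $d<f+H$. Conditioning on $\F_f$ and counting patterns as in Lemma~\ref{cheap}, we see that this exception has probability $O(1/D)$. Replacing $\sigma$ by $\tilde\sigma$ in (\ref{s1}) therefore costs $O(H/D)=o(w)$.

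Now condition on $\F_{t-H}$, on the event $f>t-H$, and consider $(y_t-\tilde\sigma)\mathbf 1\{f=t,Y_t=b\}$. There are three cases.
\begin{itemize}
\item No label is true. Then $\tilde\sigma=H\ge y_t$, and the contribution is not positive.
\item At least two labels are true. Their time stamps differ, so this has probability $O(1/D^2)$ and contributes $O(w/D^2)$.
\item Only $\lambda$ is true. Together with $f=t$ and $Y_t=b$, this has probability at most $s/K$, since it also needs $Z_t=1$. This event belongs to $\F_t$. Conditionally on it, the policy acts as a randomized feedback strategy with $\tilde\sigma=\min(\tau_\lambda,H)$.
\end{itemize}
Summing over $\lambda$ and $b$ with Lemma~\ref{abort}, and then over $t$, gives
\begin{align}
\E\big[\mathbf 1\{f\in I\}(y_f-\sigma)\big]\le\sum_{t\in I}\Pp[f>t-H]\,Ay_t^m+\frac{C_2w}{\ln(H/H_0)}+o(w),\label{s3}
\end{align}
where $C_2$ does not depend on $L$. Since $\sum_t\Pp[t-H<f\le t]\le H$ and $Ay_t^m=O(w/D)$, the sums in (\ref{s2}) and (\ref{s3}) differ by $o(w)$. The claim follows from (\ref{s1}) when $L$ is large.
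\end{IEEEproof}

\subsection{Lower Bound for All Policies}
It remains to show that every good policy consists mostly of bursts of $m$ pulses. We use a sum-of-squares identity, in the spirit of the Motzkin--Straus inequality \cite{MS}.

Fix a horizon $n$. Let $t_1<\cdots<t_P$ be the slots of the received pulses, with $t_{P+1}=n$ and $t_i=0$ for $i\le0$. For $0\le i\le P$, define
\begin{align}
x_i=\min\Big(\frac{t_{i+1}-t_i}{T},2\Big),\qquad e_i=\min\Big(\frac{(t_{i-m+1}-u(t_i))^+}{T},1\Big).
\end{align}
Put $x_i=0$ for other $i$, and let $\rho=n/T-\sum_ix_i\ge0$. Take $W=\lceil(2m+1)T\rceil$. If $t_i\le t<t_i+Tx_i$ and slot $\lfloor t\rfloor$ is not cheap, then
\begin{align}
\min(\Delta(t),W)\ge t-t_i+T(x_{i-1}+\cdots+x_{i-m+1})+Te_i.\label{path}
\end{align}
Indeed, the right side is at most $W$, and either $\Delta(t)\ge W$ or $u(t)=u(t_i)\le t_{i-m+1}$. In a cheap slot, (\ref{path}) fails by at most $W$. During the remaining time $\rho T$, the AoI is at least $2T$.

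Let $S_i=x_i+\cdots+x_{i+m-1}$, and define a sum of nonnegative terms,
\begin{align}
J=\sum_{i=1-m}^{P}\frac{(S_i-1)^2}{2m}+\sum_{0<j-i<m}\frac{j-i}{m}\,x_ix_j+\sum_{i=0}^Px_ie_i+\rho.\label{J}
\end{align}
Expanding the squares gives
\begin{align}
J-\frac{P+m}{2m}=\sum_i\Big(\frac{x_i^2}{2}-x_i\Big)+\sum_{0<j-i<m}x_ix_j+\sum_{i=0}^Px_ie_i+\rho.
\end{align}
Subtract $T$ from both sides of (\ref{path}) and integrate. Using this identity, $\E P\le mn/T$ and Lemma~\ref{cheap}, we obtain
\begin{align}
\frac1n\,\E\int_0^n\min(\Delta(t),W)\,dt\ge\frac T2+\frac{T^2}{n}\Big(\E J-\frac12\Big)-\frac{C}{Kp^m},\label{red}
\end{align}
with $C=0$ for $m=1$.

Fix $v\in(0,\beta_m)$, the constant $L$ of Lemma~\ref{stop}, and a large constant $M$. Let $\epsilon=w/T\to0$. All error terms below are uniform in $n$ and in the policy. Call $i\in\{0,\ldots,P\}$ \emph{good} if $m\le i<P-m$ and each term of the three sums in (\ref{J}) that involves only $x_{i-m},\ldots,x_{i+m}$ is at most $M\epsilon$. The number $N_{\rm bad}$ of other indices satisfies
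\begin{align}
N_{\rm bad}\le(2m+1)\Big(\frac{J}{M\epsilon}+1\Big).\label{bad}
\end{align}
Call $i$ \emph{long} if no pulse is received in $(t_i,t_i+\lfloor T/2\rfloor]$, and let $N_{\rm long}$ count the long indices. For long $i$, let $G_i$ be (\ref{G}) with $a=t_i+\lfloor T/2\rfloor$ and $t^*=t_i+T$.

Suppose $i$ is good and long, so that $x_i>1/2$. The product terms force $x_j=O(\epsilon)$ for $0<|j-i|<m$. The squares then force $x_i$ and $x_{i+m}$ to be $1+O(\sqrt\epsilon)$, and so $e_{i+m}=O(\epsilon)$. Charge the following terms of (\ref{J}) to $i$:
\begin{itemize}
\item the $m$ squares that contain $x_i$, with sum $(x_i-1)^2/2+o(\epsilon)$;
\item the products of $x_j$ with $x_i$ and with $x_{i+m}$, for $i<j<i+m$, with sum $x_{i+1}+\cdots+x_{i+m-1}+o(\epsilon)$;
\item the term $x_{i+m}e_{i+m}=e_{i+m}+o(\epsilon)$.
\end{itemize}
Here $f=t_{i+1}$ and $d=t_{i+m}$, so the total charge is $G_i/T+o(\epsilon)$. Good long indices are at least $m$ apart, and hence no term is charged twice. It follows that
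\begin{align}
J+L\epsilon N_{\rm bad}\ge\sum_{i\text{ long}}\Big(\frac{\min(G_i,Lw)}{T}-o(\epsilon)\Big).
\end{align}
The event that $i\le P$ and $i$ is long belongs to the corresponding $\F_a$. Lemma~\ref{stop} therefore gives
\begin{align}
\E J+L\epsilon\,\E N_{\rm bad}\ge(v-o(1))\,\epsilon\,\E N_{\rm long}.\label{c1}
\end{align}

Finally, suppose $i$ is good but not long. Since $S_i=1+O(\sqrt\epsilon)$ and $x_i\le1/2$, another term of $S_i$ is at least $1/(3m)$. This forces $x_i=O(\epsilon)$. Thus
\begin{align}
\frac nT=\sum_ix_i+\rho\le(1+o(1))N_{\rm long}+O(\epsilon)P+2N_{\rm bad}+J.\label{c2}
\end{align}
Combining (\ref{bad}), (\ref{c1}) and (\ref{c2}) with $\E P\le mn/T$, we get
\begin{align}
\Big(1+\frac{(2m+1)(L+2v)}{M}+o(1)\Big)\E J\ge(v-o(1))\frac{\epsilon n}{T}-O(1).
\end{align}
Substitute this in (\ref{red}) and recall that $\epsilon T=w\to\infty$. Let $n\to\infty$, then $p\to0$, then $M\to\infty$, and finally $v\uparrow\beta_m$. This proves the lower bound in (\ref{main}), and completes the proof of Theorem~\ref{thm2}.

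\section{Numerical Results}
Table~\ref{tab} evaluates Theorem~\ref{thm2} on the first three steps. The two corrections in (\ref{main}) have orders $p^{-(2\kappa-1)/(2m-1)}$ and $p^{-(m-\kappa)}$. Their exponents are equal at $\kappa=m-1+2/(2m+1)$.

\begin{table}[h]
\centering
\caption{Minimum AoI with feedback in every slot, as $p\to0$.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccc}
\hline
limit of $\kappa$ & first term & second term\\
\hline
$(1/2,1)$ & $1/(2sp)$ & $+(1+o(1))\,K^2p/(2sq^2)$\\
$(1,7/5)$ & $1/(sp)$ & $-\Theta\big(1/(Kp^2)\big)$\\
$(7/5,2)$ & $1/(sp)$ & $+(0.6538\ldots+o(1))\,s^{-1}\big((1+\delta)^2K^2p/q^4\big)^{1/3}$\\
$(2,16/7)$ & $3/(2sp)$ & $-\Theta\big(1/(Kp^3)\big)$\\
$(16/7,3)$ & $3/(2sp)$ & $+(\beta_3+o(1))\big(K^2p/(6sq^2\psi_3^2)\big)^{1/5}$\\
\hline
\end{tabular}
\end{table}

The bounds (\ref{ren}) and (\ref{lb1}) also apply at finite $p$. Take $\delta=0.3$ as in \cite{BU}, binary updates with $k=24$, and $p=10^{-5}$. A scheme that needs $k$ received symbols per update has no cheap slots for $m=k$, so its AoI exceeds $1.71\times10^6$. In contrast, consider saving for a fixed time and then using the repetition code with two digits and frames of $2048$ slots. By (\ref{ren}), its AoI is below $1.49\times10^5$, which is more than eleven times smaller. By (\ref{lb1}) with $m=2$, no policy has an AoI below $1.13\times10^5$. These gains require small $p$; our asymptotic results make no claim about the rates $p\ge0.2$ plotted in \cite{BU}.

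\end{document}
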